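\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title[Actor-critic without regularisation or timescale separation]{Sampled actor-critic without entropy regularisation or timescale separation for linear MDPs in general spaces}
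\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the actor-critic method that makes one sampled temporal difference step and one unregularised mirror descent step per iteration, both with constant step sizes, on linear Markov decision processes (MDPs) with Polish state and action spaces. We assume bounded, nondegenerate features, a fresh on-policy sample at each step, and additive cost noise with full support and a finite fourth moment. Optimality is relative to policies that are absolutely continuous with respect to the initial one.

For \emph{every} actor step size, however large compared with a stable critic step $h$, the limiting optimality gap of the last iterate is almost surely $O(\sqrt h)$. For Lebesgue-almost every cost vector the gap tends to zero, provided $h$ is below a threshold that depends on the problem but not on the actor step. If in addition the initial policy gives polynomial mass to nearly greedy actions, the gap in the state-action value is $O(\ln n/n)$. These results are asymptotic. The continuous-time flow behaves differently: it converges under a sufficiently large constant timescale separation, but can otherwise cycle through suboptimal policies. We also show that the realisability assumption used for entropy-regularised actor-critic is equivalent to the linear MDP assumption, unless the reference measure is a point mass.
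\end{abstract}

\maketitle

\section{Introduction}

An actor-critic method interleaves two recursions. The critic estimates the value of the current policy, usually by temporal difference (TD) learning, and the actor uses this estimate to improve the policy \cite{konda}. Each recursion moves the target of the other. Convergence proofs normally control this feedback by making the actor slow compared with the critic.

A continuum of actions brings a second difficulty. Optimal policies are typically singular with respect to the initial policy, so the Kullback--Leibler (KL) term in the usual mirror descent estimate is infinite. For this reason Zorba, \v{S}i\v{s}ka and Szpruch \cite{zss} work with an entropy penalty. They prove that a continuous-time actor-critic flow approaches the optimum of the penalised problem when the critic's relative speed grows exponentially, and they identify both the penalty and the timescale separation as essential to their analysis.

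We show that, in the long run and with noisy costs, the sampled algorithm needs neither. Without the penalty, the policy is a Gibbs measure built from the \emph{sum} of all past critics, so critic errors can cancel. They fail to cancel when the policy keeps oscillating in step with them. We prove that noise eventually ends every such oscillation, except those among nearly equivalent actions. For almost every cost and a small critic step, the remaining oscillations are too weak to prevent convergence.

\subsection{Related works}

The closest works are \cite{zss} and its discrete-time sequel \cite{zss2}, which build on the Fisher--Rao flow of \cite{fisher}. Both treat the regularised problem with exact integrals. For one TD step of size $h$ per actor step of size $\lambda$, \cite[Theorem 3.7]{zss2} bounds the best of $n$ optimality gaps by a multiple of $(nh)^{-1/2}+\lambda/h$, for finite action spaces or small discount factors. To treat all discount factors in general action spaces, that paper uses a growing number of TD steps per update.

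Single-timescale analyses such as \cite{olshevsky} restrict the ratio of the step sizes. For finite MDPs, sample complexities of order $\varepsilon^{-2}$, up to logarithms, are known with tuned step sizes \cite{hamza,kumar}. Tabular mirror descent with one-step TD evaluation is studied in \cite{liu,li,chen}; in \cite{liu} any constant actor step is allowed when the Bellman operator is applied exactly to the whole table. Almost sure convergence for arbitrary constant learning rates is known for stochastic gradient bandits \cite{mei} and tabular REINFORCE \cite{robertson}, which have no critic. We are not aware of such a result for an on-policy TD critic with function approximation and general actions. Rates of order $1/n$ in continuous spaces were obtained in \cite{duan} for value-based methods under stability conditions. Linear MDPs were studied in \cite{jin}, and their relation to unregularised realisability in \cite{weisz}.

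Several ideas in our proof have precedents. Averaging of errors under KL-proximal updates appears in \cite{azar,vieillard}, and the telescoping identity we use is closely related to the central path description in \cite{muller}. Averaging constant-step linear recursions is analysed in \cite{lsa}. Our compactification is a form of the environment viewed from the particle \cite{kozlov}, and our induction resembles the method of induced chains for walks in orthants \cite{fmm}. Almost everywhere second differentiability is used to obtain generic quadratic growth in \cite{bolte}.

\subsection{Our contribution}

The paper is organised around one question:

\emph{Can a sampled actor-critic method solve the unregularised problem in general spaces with no condition on the speed of the actor?}

There are two obstacles.
\begin{itemize}
\item The policy can change by a fixed amount in one step, so the critic need not track the current value function.
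\item The mean dynamics can have suboptimal periodic solutions, so global convergence cannot be inherited from a limiting differential equation.
\end{itemize}

Our results concern linear MDPs with bounded, nondegenerate features.
\begin{itemize}
\item With fresh on-policy samples and cost noise as in Assumption~\ref{as:noise}, the limiting gap is at most $C\sqrt h$ for every actor step $\lambda$, and $C$ does not depend on $\lambda$. For almost every cost and small enough $h$ it is zero. Under a mass condition on the initial policy, the state-action value then converges at rate $\ln n/n$ (Theorem~\ref{thm:main}). Parts (i) and (ii) of that theorem impose no continuity, action gap or concentrability condition beyond these assumptions.
\item The unregularised flow converges under an explicit constant timescale separation. Without such a condition it can fail, even on a problem to which all of Theorem~\ref{thm:main} applies (Theorem~\ref{thm:flow}).
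\item For any reference measure other than a point mass, linear MDPs are exactly the models satisfying the realisability assumption of \cite{zss,zss2} (Proposition~\ref{prop:linear}).
\end{itemize}

\subsection{Notation}

We write $\mathcal P(E)$ for the Borel probability measures on a Polish space $E$, with the weak topology, and $\mathcal P(A|S)$ for probability kernels. The space $B_b(E)$ of bounded measurable functions has norm $|\cdot|_\infty$. Euclidean and operator norms are both written $|\cdot|$. The superdifferential of a concave function $f$ is $\partial f$.

\subsection{Markov decision processes}

Let $S$ and $A$ be Polish, and write $x=(s,a)$. Fix a transition kernel $P\in\mathcal P(S|S\times A)$, a cost $c\in B_b(S\times A)$ and a discount factor $\gamma\in(0,1)$. A policy $\pi\in\mathcal P(A|S)$ has value functions
\[
V^\pi(s)=\E^\pi_s\sum_{j\ge0}\gamma^jc(s_j,a_j),\qquad Q^\pi=c+\gamma PV^\pi .
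\]
Put $P^\pi(ds',da'|x)=P(ds'|x)\pi(da'|s')$. For a fixed $\beta\in\mathcal P(S\times A)$, the occupancy measure is $d^\pi_\beta=(1-\gamma)\sum_{j\ge0}\gamma^j\beta(P^\pi)^j$.

Let $\mu\in\mathcal P(A|S)$ be the initial policy. By contraction, the equations
\[
Q^*=c+\gamma PV^*,\qquad V^*(s)=\essinf_{a\sim\mu(\cdot|s)}Q^*(s,a)
\]
have a unique bounded solution. It satisfies $V^*=\inf V^\pi$, the infimum being over policies with $\pi(\cdot|s)\ll\mu(\cdot|s)$ for all $s$. If every $\mu(\cdot|s)$ has full support and $Q^*$ is continuous in $a$, then $V^*$ is the optimal value over all policies. In the setting below, $Q^*$ is continuous in $a$ whenever the features are.

\section{Mirror descent and the Fisher--Rao flow without regularisation}

Fix a measurable feature map $\phi:S\times A\to\R^N$ and let $Q_\theta=\inner\theta\phi$. A mirror descent step of size $\lambda$ with critic $Q_\theta$ multiplies the policy by $e^{-\lambda Q_\theta}$ and renormalises it. Starting from $\mu$, all iterates therefore have the form
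\[
\pi_w(da|s)=e^{\Phi(w,s)-\inner w{\phi(s,a)}}\mu(da|s),\qquad
\Phi(w,s)=-\ln\int_Ae^{-\inner w{\phi(s,a)}}\mu(da|s),
\]
and the step is $w\mapsto w+\lambda\theta$. Likewise, the Fisher--Rao flow $\partial_t\pi_t=-(Q_{\theta_t}-\int Q_{\theta_t}\,d\pi_t)\pi_t$ is $\dot w_t=\theta_t$.

The function $\Phi(\cdot,s)$ is concave and $1$-Lipschitz, and its gradient is the mean feature under $\pi_w(\cdot|s)$. As $t\to\infty$,
\[
\Phi(tw,s)/t\ \downarrow\ \Phi^\infty(w,s):=\essinf_{a\sim\mu(\cdot|s)}\inner w{\phi(s,a)} .
\]
In our estimates the difference $\Phi-\Phi^\infty$ takes the place of the KL divergence from an optimal policy. It is always finite, and by Dini's theorem it is $o(|w|)$ for each $s$.

\section{Actor critic methods}

Fix $h,\lambda>0$, $\theta_0\in\R^N$ and $w_0=0$, and write $\pi_n=\pi_{w_n}$. At step $n$, conditionally on the past, draw $x_n\sim d^{\pi_n}_\beta$ and $x_n'\sim P^{\pi_n}(\cdot|x_n)$. One rollout of geometric length produces such a pair. Observe a noisy cost $c(x_n)+\xi_n$ and set
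\begin{equation}\label{eq:alg}
\begin{aligned}
\theta_{n+1}&=\theta_n-h\big(\inner{\theta_n}{\phi(x_n)-\gamma\phi(x_n')}-c(x_n)-\xi_n\big)\phi(x_n),\\
w_{n+1}&=w_n+\lambda\theta_{n+1}.
\end{aligned}
\end{equation}
This is the single-loop scheme of \cite{zss,zss2} with no entropy term and with each integral replaced by one sample. There is no projection. The actor stores the average critic
\[
\bar\theta_n:=\frac1n\sum_{k=1}^n\theta_k=\frac{w_n}{\lambda n}.
\]
The corresponding flow, with timescale separation $\eta=h/\lambda$, is
\begin{equation}\label{eq:flow}
\dot\theta_t=-\eta\int\big(Q_{\theta_t}-c-\gamma P^{\pi_t}Q_{\theta_t}\big)\phi\;dd^{\pi_t}_\beta,\qquad \dot w_t=\theta_t,\qquad \pi_t=\pi_{w_t},\quad w_0=0 .
\end{equation}

\section{Dynamics}

\begin{assumption}\label{as:phi}
We have $|\phi|\le1$, and the smallest eigenvalue $\lambda_\beta$ of $\Sigma_\beta=\int\phi\phi^\top d\beta$ is positive.
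\end{assumption}

\begin{assumption}[Linear MDP]\label{as:lin}
The cost $c$ and all functions $Pv$, $v\in B_b(S)$, lie in the span of the coordinates of $\phi$.
\end{assumption}

\begin{assumption}\label{as:noise}
The $\xi_n$ have a common law with mean zero, finite fourth moment and support $\R$. Each $\xi_n$ is independent of the past and of $(x_n,x_n')$.
\end{assumption}

If costs are observed exactly, the learner can meet Assumption~\ref{as:noise} by adding Gaussian noise of any positive variance. Assumption~\ref{as:lin} is offered in \cite{zss} as an example of regularised realisability. In fact it is the only example.

\begin{proposition}\label{prop:linear}
Let $\tau>0$ and let $\mu_0\in\mathcal P(A)$ not be a point mass. Let $Q^\pi_\tau=c+\gamma PV^\pi_\tau$, where $V^\pi_\tau$ is the value for the running cost $c+\tau\KL(\pi(\cdot|s)|\mu_0)$. Then $Q^\pi_\tau$ lies in the span of $\phi$ for every $\pi$ with bounded $\ln(d\pi/d\mu_0)$ if and only if Assumption~\ref{as:lin} holds.
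\end{proposition}

The proof is in Appendix~\ref{app:linear}. Assumptions~\ref{as:phi}--\ref{as:noise} are in force from now on. Write $c=Q_{\theta_c}$ and $Q^*=Q_{\theta^*}$, and put
\[
m=\beta P,\qquad \Gamma=\lambda_\beta(1-\gamma)(1-\sqrt\gamma),\qquad C_0=\frac1{(1-\gamma)\sqrt{\lambda_\beta}} .
\]
The letter $C$ denotes constants that depend only on $N,\gamma,\lambda_\beta,|c|_\infty$ and the law of the noise. In particular, they do not depend on $h$ or $\lambda$.

The coefficient vector of $P(E|\cdot)$ is $\Sigma_\beta^{-1}\int\phi\,P(E|\cdot)\,d\beta$. This is a vector measure in $E$, of norm at most $m(E)/\lambda_\beta$. Hence
\begin{equation}\label{eq:P}
P(ds'|x)=\inner{\phi(x)}{\psi(s')}\,m(ds'),\qquad|\psi|\le1/\lambda_\beta .
\end{equation}
Define
\[
F(w)=\int\Phi(w,s)\,m(ds),\qquad F^\infty(w)=\int\Phi^\infty(w,s)\,m(ds),\qquad \cE(t)=\sup_{|w|\le t}(F-F^\infty)(w).
\]

\begin{definition}\label{def:reg}
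The cost is \emph{regular} if $\partial F^\infty(\theta^*)$ is a single point $p$ and, for some matrix $B$,
\[
\sup_{y\in\partial F^\infty(v)}|y-p-B(v-\theta^*)|=o(|v-\theta^*|)\qquad\text{as }v\to\theta^*.
\]
The initial policy is \emph{thick} if $\cE(t)=O(\ln t)$ as $t\to\infty$.
\end{definition}

In a finite MDP with full-support $\mu$, the cost is regular if optimal actions are unique. Thickness holds if there is $d$ such that, for all states, unit vectors $v$ and small $\varepsilon$, the actions with $\inner v{\phi(s,a)}\le\Phi^\infty(v,s)+\varepsilon$ have $\mu(\cdot|s)$-mass at least $\varepsilon^d$. Examples are the uniform policy on a finite set, and the uniform policy on a convex body when $\phi$ is uniformly H\"older in $a$.

\begin{lemma}\label{lem:generic}
Fix $P,\phi,\beta,\mu$ and $\gamma$. Then the cost $\inner{\theta_c}\phi$ is regular for Lebesgue-almost every $\theta_c\in\R^N$.
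\end{lemma}

The parameter $w_n$ usually tends to infinity, so we place the dynamics in a compact space that contains all its limits. Let $K$ be the closure of the range of $\phi$, let $\beta_\phi$ be the law of $\phi$ under $\beta$, and put
\begin{gather*}
D=\{\psi\in\R^N:\ |\psi|\le1/\lambda_\beta,\ \inner y\psi\ge0\text{ for all }y\in K\},\\
\Omega=\Big\{\omega\in\mathcal P\big(D\times\mathcal P(K)\big):\ \int\inner y\psi\,\omega(d\psi,d\nu)=1\text{ for all }y\in K\Big\}.
\end{gather*}
The space $\Omega$ is compact and metrisable. We call its points \emph{environments}. An environment describes a linear MDP together with a policy: a state is recorded by its vector $\psi$ and by the law $\nu$ of the feature chosen there. The features then form a Markov chain with kernel and occupancy measure
\[
P_\omega(dy'|y)=\int\inner y\psi\,\nu(dy')\,\omega(d\psi,d\nu),\qquad d_\omega=(1-\gamma)\sum_{j\ge0}\gamma^j\beta_\phi P_\omega^j .
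\]
For $z\in\R^N$ let $\nu^z(dy)\propto e^{-\inner zy}\nu(dy)$, and let the \emph{tilt} $\omega^z$ be the image of $\omega$ under $(\psi,\nu)\mapsto(\psi,\nu^z)$. Tilting is a jointly continuous action of $\R^N$ on $\Omega$.

In \eqref{eq:P} we have $\psi(s)\in D$ for $m$-almost every $s$, because $K$ is separable. Let $\omega_\mu\in\Omega$ be the law under $m$ of $(\psi(s),\phi(s,\cdot)_\#\mu(\cdot|s))$. Then $Y_n=(\omega_\mu^{w_n},\theta_n)$ is a Markov chain on $\Omega\times\R^N$ with the following kernel $\mathsf P$. From $(\omega,\theta)$, draw $y\sim d_\omega$, $y'\sim P_\omega(\cdot|y)$ and $\xi$, and move to $(\omega^{\lambda\theta_+},\theta_+)$, where
\begin{equation}\label{eq:chain}
\theta_+=\theta-h\hat g,\qquad \hat g=\big(\inner\theta{y-\gamma y'}-\inner{\theta_c}y-\xi\big)y .
\end{equation}
We will run this chain from arbitrary environments. Writing $\bar y(\nu)$ for the mean of $\nu$, we have
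\begin{equation}\label{eq:mean}
\E\hat g=\Sigma(\omega)\big(M(\omega)\theta-\theta_c\big),\qquad \Sigma(\omega)=\int yy^\top d_\omega(dy),\qquad M(\omega)=I-\gamma\int\psi\,\bar y(\nu)^\top d\omega .
\end{equation}

Let $\Phi_\nu(z)=-\ln\int e^{-\inner zy}\nu(dy)$ and $\Phi^\infty_\nu(z)=\min_{y\in\supp\nu}\inner zy$. Integrating against $\omega$ defines $F_\omega$, $F_\omega^\infty$ and $\cE_\omega$ as above. Finally, put
\begin{align*}
H_\omega(z)&=z-\gamma\int\psi\,\Phi^\infty_\nu(z)\,d\omega, & \theta^*(\omega)&=H_\omega^{-1}(\theta_c),\\
\cI(\omega)&=\int\Cov(\nu)\,d\omega, & \cN(\omega)&=\ker\cI(\omega),\\
\wid(\omega)&=\diam\{\nabla F_\omega(z):z\in\R^N\}\le2, & \delta(\omega)&=\dist(\theta^*(\omega),\cN(\omega)).
\end{align*}
Thus $\theta^*(\omega)$ is the optimal critic of the environment, and $\theta^*(\omega_\mu)=\theta^*$. The subspace $\cN(\omega)$ consists of the critics that cannot distinguish between the available actions. The \emph{width} $\wid(\omega)$ measures how much choice there is, and $\delta(\omega)$ measures how much that choice matters.

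\begin{lemma}\label{lem:basic}
The kernel $\mathsf P$ is Feller, and $M$ and $\Sigma$ are continuous. The following hold for all $\omega\in\Omega$ and $z,v\in\R^N$.
\begin{enumerate}
\item[(a)] We have $\Sigma\succeq(1-\gamma)\lambda_\beta I$, $\inner v{\Sigma Mv}\ge\Gamma|v|^2$ and $|M^{-1}|\le C_0$. The map $H_\omega$ is a positively homogeneous, $C$-Lipschitz bijection with a $C_0$-Lipschitz inverse.
\item[(b)] The derivatives in $z$ of $M(\omega^z)$ and $\Sigma(\omega^z)$ have norm at most $C\tr\cI(\omega^z)$. If $|v|=1$, then
\[
\inner v{\cI(\omega^z)v}\le e^2\inner v{\nabla F_\omega(z)-\nabla F_\omega(z+v)} .
\]
\item[(c)] As $t\to\infty$, $\cE_\omega(t)=o(t)$ and $\sup_{|v|=1}\inner v{\cI(\omega^{tv})v}\to0$.
\item[(d)] The maps $\theta^*(\cdot),\cN,\wid,\delta$ are Borel and unchanged by tilting. If $z\in\cN(\omega)$, then $\omega^z=\omega$.
\item[(e)] We have
\[
|M(\omega^z)-M(\omega)|+|\Sigma(\omega^z)-\Sigma(\omega)|\le C\wid(\omega),\qquad|M(\omega^z)\theta^*(\omega)-\theta_c|\le C\delta(\omega)\wid(\omega).
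\]
\end{enumerate}
\end{lemma}

A \emph{path} is any sequence $Y_k=(\omega^{z_k},\theta_k)$ with $z_k=z_{k-1}+\lambda\theta_k$. The Bellman residual of the critic, averaged over one actor step, is
\[
r(\omega,\theta)=\int_0^1M(\omega^{-u\lambda\theta})\,\theta\,du-\theta_c .
\]
It is continuous and satisfies $|r|\le C(1+|\theta|)$. The next lemma shows that only its \emph{sum} matters to the actor.

\begin{lemma}\label{lem:tele}
For every path $(\omega^{z_k},\theta_k)$, every $n\ge1$ and every $L\ge0$,
\[
|z_n-(L+\lambda n)\theta^*(\omega)|\le C_0\lambda\Big|\sum_{k=1}^nr(Y_k)\Big|+C\big(|z_0-L\theta^*(\omega)|+\cE_\omega(|z_0|)+\cE_\omega(|z_n|)\big).
\]
\end{lemma}

Lemmas~\ref{lem:generic}--\ref{lem:tele} are proved in Appendix~\ref{app:aux}.

\section{Stability}

In this section $0<h\le\Gamma/16$ and $\lambda>0$ is arbitrary. We first show that long-run averages are described by invariant probability measures of $\mathsf P$.

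\begin{lemma}\label{lem:mom}
From any initial point, $\sup_n\E|\theta_n|^4\le|\theta_0|^4+C$. Every invariant measure $\Pi$ satisfies $\int|\theta|^4d\Pi\le C$. There is a measurable functional $\cR$ of paths, with $\sum_{k=1}^n|\theta_k|^2\le n\cR$ for all $n$, that has the following properties.
\begin{enumerate}
\item[(a)] From any initial point, $\E\cR\le Ch^{-1}(1+|\theta_0|^2)$.
\item[(b)] Let $Y^i$ be paths with $\sup_i\cR(Y^i)<\infty$, and let $n_i\to\infty$. Along a subsequence, the empirical measures of $Y^i_1,\dots,Y^i_{n_i}$ converge weakly to an invariant measure $\Pi$, and their integrals of $r$ converge to $\int r\,d\Pi$.
\end{enumerate}
\end{lemma}

The full support of the noise is used only in the next lemma.

\begin{lemma}\label{lem:steer}
For each $R$ there is $p_R>0$ such that, from any $(\omega,\theta_0)$ with $|\theta_0|\le R$ and for any $|z|\le R$,
\[
\mathbb P\Big(|\theta_{2N}|\le1,\ \Big|\lambda\sum_{k=1}^{2N}\theta_k-z\Big|\le1\Big)\ge p_R .
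\]
\end{lemma}

By Lemma~\ref{lem:basic}(d), the chain conserves $\theta^*(\omega),\cN,\wid$ and $\delta$. They are therefore almost surely constant under an ergodic invariant measure. The bias of such a measure is small if the choice of action matters little.

\begin{lemma}\label{lem:bias}
If $\Pi$ is ergodic, then $|\int r\,d\Pi|\le C\wid\cdot(\delta+\sqrt h)$.
\end{lemma}

Conversely, an environment in which the choice matters cannot hold the chain for ever. Noise pushes the actor far in the optimal direction. There the chain sees environments with a larger $\cN$, and it never returns unless those environments have a large bias. To state this, let
\[
b_j=\sup\Big\{\Big|\int r\,d\Pi\Big|:\ \Pi\text{ invariant},\ \dim\cN\ge j\ \ \Pi\text{-a.s.}\Big\},\qquad 0\le j\le N,
\]
with $\sup\emptyset=0$.

\begin{lemma}[Escape]\label{lem:escape}
If $\Pi$ is ergodic and $\dim\cN=j<N$, then $\delta\le C_0b_{j+1}$.
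\end{lemma}

The last two lemmas combine in a finite induction.

\begin{theorem}\label{thm:inv}
Every invariant probability measure $\Pi$ of $\mathsf P$ satisfies
\[
\Big|\int r\,d\Pi\Big|\le C\sqrt h\int\wid(\omega)\,d\Pi .
\]
\end{theorem}

Appendix~\ref{app:stab} contains the proofs for this section.

\section{Convergence}

One more estimate converts the error in the average critic into an optimality gap.

\begin{lemma}\label{lem:gap}
For $w\in\R^N$, $t>0$, $p\in\partial F^\infty(\theta^*)$ and $s\in S$,
\begin{align*}
|Q^{\pi_w}-Q^*|_\infty&\le C\big(|w/t-\theta^*|\,|\nabla F(w)-p|+\cE(|w|)/t\big),\\
0\le V^{\pi_w}(s)-V^*(s)&\le|Q^{\pi_w}-Q^*|_\infty+2|w/t-\theta^*|+(\Phi-\Phi^\infty)(w,s)/t .
\end{align*}
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:phi}--\ref{as:noise} hold and let $0<h\le\Gamma/16$. For every actor step size $\lambda>0$ and every $\theta_0$, the iterates \eqref{eq:alg} satisfy the following almost surely.
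\begin{enumerate}
\item[(i)] For all $s\in S$,
\[
\limsup_{n\to\infty}|Q^{\pi_n}-Q^*|_\infty\le C\sqrt h,\qquad\limsup_{n\to\infty}\big(V^{\pi_n}(s)-V^*(s)\big)\le C\sqrt h .
\]
\item[(ii)] Suppose the cost is regular, as it is for almost every $\theta_c$. There is a deterministic $h_0>0$, independent of $\lambda$ and $\theta_0$, such that for $h\le h_0$,
\[
\bar\theta_n\to\theta^*,\qquad|Q^{\pi_n}-Q^*|_\infty\to0,\qquad V^{\pi_n}(s)\to V^*(s)\ \text{ for all }s\in S .
\]
\item[(iii)] If, in addition to the hypotheses of (ii), the initial policy is thick, then
\[
|\bar\theta_n-\theta^*|=O\Big(\sqrt{\frac{\ln n}n}\Big),\qquad|Q^{\pi_n}-Q^*|_\infty=O\Big(\frac{\ln n}n\Big).
\]
The implied constants are random and depend on the problem and the step sizes.
\end{enumerate}
\end{theorem}

The proofs are given in Appendix~\ref{app:conv}.

\begin{remark}
For this algorithm, the rate for $Q^{\pi_n}$ is optimal up to the logarithm. Take one state, $A=[0,1]$, uniform $\mu$ and $\beta$, $\phi=(1,a)/\sqrt2$ and $c=a$. By (ii), $\pi_n$ is a truncated exponential law with parameter $(1+o(1))\lambda n$. Hence $Q^{\pi_n}-Q^*\sim\gamma/((1-\gamma)\lambda n)$. Here $\KL(\pi_n|\mu)\to\infty$, as it must when the optimal policy is singular.
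\end{remark}

The flow also needs no regularisation. Unlike the sampled algorithm, it does need a condition on $\eta$ to converge from every initial point.

\begin{theorem}\label{thm:flow}
Consider \eqref{eq:flow} under Assumptions~\ref{as:phi} and \ref{as:lin}.
\begin{enumerate}
\item[(i)] Let $\eta>2|c|_\infty(1-\gamma)^{-2}\lambda_\beta^{-3/2}\Gamma^{-2}$. For every $\theta_0$ there is $C'$ such that, for all $t>0$,
\[
|Q^{\pi_t}-Q^*|_\infty\le C'\,\frac{1+\cE(C't)}t .
\]
The bound tends to zero, and it is $O(\ln t/t)$ for a thick initial policy.
\item[(ii)] For every $\eta>0$ there is an example with $N=6$, a regular cost and a thick initial policy in which $(\theta_t,\pi_t)$ is periodic and $\int(Q^{\pi_t}-Q^*)\,d\beta$ is a positive constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:flow}.

\section{Limitations}

Theorem~\ref{thm:main} gives no finite-time bound. The probability in Lemma~\ref{lem:steer} can be extremely small, so a fast actor may spend a very long time on suboptimal policies. The rate in (iii) is therefore not a minimax sample complexity bound. The induction behind Theorem~\ref{thm:inv} also gives constants that grow at least exponentially with $N$.

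We use a fresh sample from the current occupancy measure at each step, exact sampling from $\pi_w$, and noise with full support. We do not treat a single Markovian trajectory, bounded noise or misspecified features. For the null set of irregular costs we prove only (i), and we do not know whether exact convergence can fail there. We do not claim that the periodic orbit in Theorem~\ref{thm:flow} is attracting.

\appendix

\section{Known results}\label{app:known}

We use the following standard facts.

\begin{enumerate}
\item[(K1)] (Alexandrov--Mignot \cite{mignot}.) Let $f:\R^N\to\R$ be concave. At almost every $v_0$, the set $\partial f(v_0)$ is a single point $p$, and there is a matrix $B$ with $\sup_{y\in\partial f(v)}|y-p-B(v-v_0)|=o(|v-v_0|)$.
\item[(K2)] (See \cite{benaim}.) Every invariant probability measure of a Markov kernel on a Polish space is a mixture of ergodic ones. If $\Pi$ is ergodic, then from $\Pi$-almost every initial point the empirical measures converge weakly to $\Pi$ almost surely.
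\item[(K3)] Let $\mathcal M_n$ be a martingale in a Euclidean space with $\mathcal M_0=0$. If its increments have second moments at most $\sigma^2$, then $\E\sup_nn^{-3/4}|\mathcal M_n|\le C\sigma$. If they have uniformly bounded fourth moments, then $|\mathcal M_n|=O(\sqrt{n\ln n})$ almost surely.
\end{enumerate}
The first part of (K3) follows from Doob's inequality on dyadic blocks. For the second, Burkholder's inequality gives $\mathbb P(\max_{n\le2^j}|\mathcal M_n|>\sqrt{j2^j})=O(j^{-2})$, which is summable.

\section{Auxiliary results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:basic}}

Let $\|v\|=\max_{y\in K}|\inner vy|$, so that $\sqrt{\lambda_\beta}|v|\le\|v\|\le|v|$.

\emph{(a)} For $y\in K$, the measure $\inner y\psi\,\omega(d\psi,d\nu)$ is a probability measure. Both $z\mapsto\inner z{\bar y(\nu)}$ and $\Phi_\nu^\infty$ are $1$-Lipschitz for $\|\cdot\|$. Hence $I-M$ and $z\mapsto z-H_\omega(z)$ are $\gamma$-contractions for $\|\cdot\|$. This gives the claims about $M^{-1}$ and $H_\omega$, and shows that $|\theta^*(\omega)|\le C$.

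For the other two claims we follow \cite{zss}. The pair $(y,y')$ in \eqref{eq:chain} satisfies $d_\omega=(1-\gamma)\beta_\phi+\gamma\operatorname{law}(y')$. Therefore $\Sigma\succeq(1-\gamma)\lambda_\beta I$ and $\gamma\E\inner v{y'}^2\le\E\inner vy^2$. By Cauchy--Schwarz,
\[
\inner v{\Sigma Mv}=\E\inner vy^2-\gamma\E\inner vy\inner v{y'}\ge(1-\sqrt\gamma)\E\inner vy^2\ge\Gamma|v|^2 .
\]

\emph{Continuity.} Let $f_\omega$ be the mean of $d_\omega$. The same identity for $d_\omega$ gives
\begin{equation}\label{eq:occ}
d_\omega=(1-\gamma)\beta_\phi+\gamma\int\inner{f_\omega}\psi\,\nu\,d\omega,\qquad M(\omega)^\top f_\omega=(1-\gamma)\int y\,d\beta_\phi .
\end{equation}
The matrix $M$ is continuous by its definition, so $f_\omega$, $d_\omega$ and $\Sigma$ are continuous. Testing against products of continuous functions shows that the joint law of $(y,y')$ is weakly continuous in $\omega$. Hence $\mathsf P$ is Feller.

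\emph{(b)} For a Lipschitz function $f$ on $K$, the gradient of $\int f\,d\nu^z$ is $-\Cov_{\nu^z}(f,y)$. Its norm is at most $\operatorname{Lip}(f)\tr\Cov(\nu^z)$. Apply this to the entries of $y$ and $yy^\top$, and use \eqref{eq:mean} and \eqref{eq:occ}, to obtain the first claim.

Since $d\nu^{z+z'}/d\nu^z\ge e^{-2|z'|}$, we have $\cI(\omega^{z+z'})\succeq e^{-2|z'|}\cI(\omega^z)$. Integrating $\nabla^2F_\omega(z+uv)=-\cI(\omega^{z+uv})$ over $u\in[0,1]$ gives the second claim.

\emph{(c)} By concavity, $F_\omega(tv)/t$ and $\inner v{\nabla F_\omega(tv)}$ both decrease to the continuous function $F_\omega^\infty(v)$. By Dini's theorem they do so uniformly on the unit sphere. The first limit gives $\cE_\omega(t)=o(t)$. The second, together with (b), gives the other claim.

\emph{(d)} A vector $v$ lies in $\cN(\omega)$ exactly when $\inner v\cdot$ is constant on $\supp\nu$ for $\omega$-almost every $\nu$. In that case $\omega^v=\omega$. Tilting preserves supports, and $\nabla F_{\omega^z}=\nabla F_\omega(z+\cdot)$. This proves the invariance claims.

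For measurability, $\Phi_\nu^\infty$ is a pointwise limit of continuous functions, and $\theta^*(\omega)$ is a limit of fixed-point iterates. The width is a supremum of continuous functions. The projection onto $\cN$ is $\lim_{t\to\infty}(I+t\cI)^{-1}$.

\emph{(e)} Let $e_i$ be a coordinate vector. As $t\to\infty$, the difference $\partial_iF_\omega(-te_i)-\partial_iF_\omega(te_i)$ tends to $\int(\max_{\supp\nu}y_i-\min_{\supp\nu}y_i)\,d\omega$. Summing over $i$ gives
\[
\int\diam(\supp\nu)\,d\omega\le N\wid(\omega).
\]
Tilting changes the first and second moments of $\nu$ by at most $2\diam(\supp\nu)$. The first bound now follows from \eqref{eq:mean} and \eqref{eq:occ}. For the second, put $\vartheta=\theta^*(\omega)$. Then
\[
M(\omega^z)\vartheta-\theta_c=\gamma\int\psi\,\big(\Phi^\infty_\nu(\vartheta)-\inner\vartheta{\bar y(\nu^z)}\big)\,d\omega ,
\]
and the oscillation of $\inner\vartheta\cdot$ on $\supp\nu$ is at most $\delta(\omega)\diam(\supp\nu)$ for almost every $\nu$.\qed

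\subsection{Proof of Lemma~\ref{lem:generic}}

Neither $F^\infty$ nor $H_{\omega_\mu}$ depends on the cost, and $\theta_c=H_{\omega_\mu}(\theta^*)$. By (K1), the irregular cost vectors form the image of a null set under a Lipschitz map of $\R^N$. This image is null.\qed

\subsection{Proof of Lemma~\ref{lem:tele}}

Let $\widetilde H(z)=z-\gamma\int\psi\,\Phi_\nu(z)\,d\omega$. Since $\nabla\Phi_\nu(z)=\bar y(\nu^z)$ and $\Phi_\nu\ge\Phi^\infty_\nu$,
\begin{equation}\label{eq:H}
D\widetilde H(z)=M(\omega^z),\qquad|\widetilde H(z)-H_\omega(z)|\le\cE_\omega(|z|)/\lambda_\beta .
\end{equation}
Thus $\widetilde H(z_k)-\widetilde H(z_{k-1})=\lambda\theta_c+\lambda r(Y_k)$. Put $\vartheta=\theta^*(\omega)$ and recall that $H_\omega(t\vartheta)=t\theta_c$ for $t\ge0$. Summing over $k$ gives
\[
\widetilde H(z_n)-H_\omega\big((L+\lambda n)\vartheta\big)=\widetilde H(z_0)-H_\omega(L\vartheta)+\lambda\sum_{k=1}^nr(Y_k).
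\]
Replace $\widetilde H$ by $H_\omega$ using \eqref{eq:H}, and apply Lemma~\ref{lem:basic}(a).\qed

\section{Proof of stability results}\label{app:stab}

\subsection{Proof of Lemma~\ref{lem:mom}}

In \eqref{eq:chain} we have $|\hat g|\le2|\theta|+|c|_\infty+|\xi|$ and $\inner\theta{\E\hat g}\ge\Gamma|\theta|^2-|c|_\infty|\theta|$. Also
\[
|\theta_+|^4\le|\theta|^4-4h|\theta|^2\inner\theta{\hat g}+6h^2|\theta|^2|\hat g|^2+4h^3|\theta||\hat g|^3+h^4|\hat g|^4 .
\]
After taking expectations, the coefficient of $|\theta|^4$ is at most $1-4h\Gamma+24h^2+32h^3+16h^4\le1-2h\Gamma$. The remaining terms are at most $Ch(1+|\theta|^3)$. Young's inequality, and the same computation for the square, give
\begin{equation}\label{eq:drift}
\E|\theta_+|^q\le(1-h\Gamma)|\theta|^q+Ch,\qquad q=2,4 .
\end{equation}
Hence $\E|\theta_n|^4\le(1-h\Gamma)^n|\theta_0|^4+C$. If $\Pi$ is invariant, Jensen's inequality gives, for every $T$,
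\[
\int(|\theta|^4\wedge T)\,d\Pi\le\int\big((1-h\Gamma)^n|\theta|^4+C\big)\wedge T\,d\Pi .
\]
Letting $n\to\infty$ and then $T\to\infty$ proves the moment bound for $\Pi$.

Let $(f_l)_{l\ge1}$ be dense in the unit ball of the space of continuous functions on $\Omega\times\R^N$ that vanish at infinity. Define
\[
\cR=\sup_{n\ge1}\frac1n\sum_{k=1}^n|\theta_k|^2+\sum_l2^{-l}\sup_{n\ge1}n^{-3/4}\Big|\sum_{k=1}^n(f_l-\mathsf Pf_l)(Y_k)\Big| .
\]
By \eqref{eq:drift},
\[
h\Gamma\sum_{k=0}^n|\theta_k|^2\le|\theta_0|^2+Ch(n+1)+\mathcal M_{n+1},
\]
where $\mathcal M$ is a martingale whose increments have second moments at most $|\theta_0|^4+C$. Each sum involving $f_l$ differs by at most $2$ from a martingale with increments bounded by $2$. So (K3) gives (a).

In (b), the empirical measures have bounded second moments and $\Omega$ is compact. They are therefore tight, and $r$ is uniformly integrable under them. By the Feller property, any limit $\Pi$ satisfies $\int(f_l-\mathsf Pf_l)\,d\Pi=0$ for all $l$. Hence it is invariant.\qed

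\subsection{Proof of Lemma~\ref{lem:steer}}

Since $\lambda_\beta>0$, the support of $\beta_\phi$ contains a basis $y_1,\dots,y_N$. Put $y_{N+i}=y_i$. We choose $\alpha_1,\dots,\alpha_{2N}$ so that $\vartheta_k=\theta_0+\sum_{i\le k}\alpha_iy_i$ satisfies
\[
\vartheta_{2N}=0,\qquad\lambda\sum_{k=1}^{2N}\vartheta_k=z .
\]
In this basis, the conditions are $N$ linear systems for the pairs $(\alpha_i,\alpha_{N+i})$, with rows $(1,1)$ and $(2N+1-i,\,N+1-i)$. Each is invertible, so a solution exists and is bounded uniformly over $|\theta_0|,|z|\le R$.

The $k$th increment of the actual critic has the form $\hat\alpha_k\hat y_k$. The conditional law of $\hat y_k$ dominates $(1-\gamma)\beta_\phi$. The scalar $\hat\alpha_k$ is $h\xi$ plus a term that is independent of $\xi$ and bounded by $h(2|\theta_{k-1}|+|c|_\infty)$.

Fix $\varepsilon\in(0,1)$. By full support, intervals of length $2\varepsilon$ with centres in a bounded set have $h\xi$-probability bounded below. Conditioning successively, the event
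\[
|\hat y_k-y_k|\le\varepsilon\ \text{ and }\ |\hat\alpha_k-\alpha_k|\le\varepsilon\qquad\text{for all }k\le2N
\]
has probability bounded below, uniformly in $\omega,\theta_0$ and $z$. For small $\varepsilon$ it implies the event in the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Write $\vartheta,\cN,\wid,\delta$ for the almost sure values of $\theta^*(\omega),\cN(\omega),\wid(\omega),\delta(\omega)$. By (K2), choose $(\omega_\circ,\theta_\circ)$ with these values from which the empirical measures converge to $\Pi$ almost surely. Then $\Pi$-almost every $\omega$ lies in the closure of the set of tilts of $\omega_\circ$, and so do all tilts of $\omega$.

Put $M_\circ=M(\omega_\circ)$ and $\Sigma_\circ=\Sigma(\omega_\circ)$. By continuity and Lemma~\ref{lem:basic}(e), for $\Pi$-almost every $\omega$ and all $z$,
\begin{equation}\label{eq:near}
|M(\omega^z)-M_\circ|+|\Sigma(\omega^z)-\Sigma_\circ|\le C\wid,\qquad|M(\omega^z)\vartheta-\theta_c|\le C\delta\wid .
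\end{equation}

Run one step from $\Pi$ and let $u=\theta-\vartheta$. We have $\E|\hat g|^2\le8\E|u|^2+C$. Invariance of $\E|u|^2$, together with \eqref{eq:mean} and Lemma~\ref{lem:basic}(a), gives
\[
0\le-2h\Gamma\,\E|u|^2+Ch\delta\,\E|u|+h^2\big(8\E|u|^2+C\big).
\]
Hence $\E|u|\le(\E|u|^2)^{1/2}\le C(\delta+\sqrt h)$.

Invariance of $\E\theta$ gives $\E[\Sigma(M\theta-\theta_c)]=0$. By \eqref{eq:near}, this implies $|\Sigma_\circ M_\circ\E u|\le C\wid\cdot(\E|u|+\delta)$. The definition of $r$ and \eqref{eq:near} also give $|\E r-M_\circ\E u|\le C\wid\cdot(\E|u|+\delta)$. Since $|\Sigma_\circ^{-1}|\le C$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:escape}}

Choose $(\omega_\circ,\theta_\circ)$ and $\vartheta$ as in the previous proof. We regard the process $(\omega_\circ^{z_n},\theta_n)$ as a Markov chain $(z_n,\theta_n)$ on $\R^{2N}$.

\emph{Step 1: recurrence.} Let $\chi(\omega)$ be the $(j+1)$th smallest eigenvalue of $\cI(\omega)$. It is continuous, and it vanishes exactly when $\dim\cN(\omega)\ge j+1$.

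Write the component of $z$ orthogonal to $\cN$ as $tv$, with $|v|=1$. Then $\omega_\circ^z=\omega_\circ^{tv}$. The min-max principle on $\cN+\R v$ gives $\chi(\omega_\circ^z)\le\inner v{\cI(\omega_\circ^{tv})v}$. By Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:chi}
\chi(\omega_\circ^z)\to0\qquad\text{as }\dist(z,\cN)\to\infty .
\end{equation}
Since $\chi>0$ almost surely under $\Pi$, some open set $\{\chi>\varepsilon,\ |\theta|<1/\varepsilon\}$ has positive $\Pi$-measure. The chain started at $(0,\theta_\circ)$ visits it infinitely often, almost surely. By \eqref{eq:chi} the same is true, for some $R$, of
\[
\mathcal K=\{(z,\theta):\ \dist(z,\cN)\le R,\ |\theta|\le R\}.
\]

\emph{Step 2: paths that do not return.} Suppose, for a contradiction, that $\delta>C_0b_{j+1}$. By Lemma~\ref{lem:mom}(a) there is $\cR_0$ such that $\mathbb P(\cR\le\cR_0)\ge1/2$ from every initial point with $|\theta_0|\le1$. Let
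\[
\mathcal B_L=\{(z,\theta):\ \dist(z-L\vartheta,\cN)\le1,\ |\theta|\le1\}.
\]
We claim that, for all large $L$, every path starting in $\mathcal B_L$ with $\cR\le\cR_0$ satisfies $\dist(z_n,\cN)>\sqrt L$ for all $n$.

Otherwise there are $L_i\to\infty$ and such paths $Y^i$, with a first time $n_i$ at which $\dist(z^i_{n_i},\cN)\le\sqrt{L_i}$. Translating all the $z^i_n$ by one vector in $\cN$ does not change $Y^i$. We may therefore assume that $|z^i_0-L_i\vartheta|\le1$. We have
\[
\dist(z_0^i,\cN)\ge L_i\delta-1,\qquad|z^i_n-z^i_0|\le\lambda n\sqrt{\cR_0}.
\]
Since $\delta>0$, it follows that $L_i=O(n_i)$ and $|z^i_{n_i}|=O(n_i)$.

By Lemma~\ref{lem:mom}(b), along a subsequence the empirical measures up to time $n_i$ converge to an invariant measure $\Pi'$. Before time $n_i$ the path stays at distance more than $\sqrt{L_i}$ from $\cN$. So \eqref{eq:chi} gives $\int\chi\,d\Pi'=0$, and hence $|\int r\,d\Pi'|\le b_{j+1}$. Lemma~\ref{lem:tele} and $\cE_{\omega_\circ}(t)=o(t)$ now give
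\[
|z^i_{n_i}-(L_i+\lambda n_i)\vartheta|\le C_0\lambda b_{j+1}n_i+o(n_i).
\]
Consequently
\[
\dist(z^i_{n_i},\cN)\ge\lambda(\delta-C_0b_{j+1})n_i-o(n_i).
\]
For large $i$ this exceeds $\sqrt{L_i}=O(\sqrt{n_i})$, contrary to the choice of $n_i$. The claim is proved.

\emph{Step 3: conclusion.} Fix $L>R^2$ as in the claim. By Lemma~\ref{lem:steer}, from every point of $\mathcal K$ the chain is in $\mathcal B_L$ after $2N$ steps with probability bounded below. From there, with probability at least $1/2$, it never visits $\mathcal K$ again. By the strong Markov property, the chain started at $(0,\theta_\circ)$ has positive probability of visiting $\mathcal K$ only finitely often. This contradicts Step~1.\qed

\subsection{Proof of Theorem~\ref{thm:inv}}

If $\dim\cN=N$, then $\wid=\delta=0$. So Lemma~\ref{lem:bias} and ergodic decomposition give $b_N=0$. For $j<N$, Lemmas~\ref{lem:bias} and \ref{lem:escape} and ergodic decomposition give
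\[
b_j\le\max\{b_{j+1},\ C(b_{j+1}+\sqrt h)\}.
\]
After $N$ steps we obtain $b_j\le C\sqrt h$ for every $j$. By Lemma~\ref{lem:escape}, every ergodic measure has $\delta\le C\sqrt h$. Lemma~\ref{lem:bias} then proves the theorem for ergodic measures, and (K2) extends it to all invariant measures.\qed

\section{Proof of convergence results}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $\Delta(s)=\inner{\theta^*}{\nabla\Phi(w,s)}-\Phi^\infty(\theta^*,s)\ge0$. The Bellman equations give
\[
V^{\pi_w}-V^*=\Delta+\int_A(Q^{\pi_w}-Q^*)\,d\pi_w,\qquad Q^{\pi_w}-Q^*=\gamma P(V^{\pi_w}-V^*).
\]
By \eqref{eq:P}, $P\Delta\le\lambda_\beta^{-1}\int\Delta\,dm$. Therefore $0\le Q^{\pi_w}-Q^*\le C\int\Delta\,dm$.

Since $F^\infty$ is concave and positively homogeneous, $F^\infty\le\inner p\cdot$, with equality at $\theta^*$. Since $F$ is concave and $F(0)=0$, we have $\inner w{\nabla F(w)}\le F(w)$. Hence $\inner w{\nabla F(w)-p}\le(F-F^\infty)(w)$, and
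\[
\int\Delta\,dm=\inner{\theta^*}{\nabla F(w)-p}\le\inner{\theta^*-w/t}{\nabla F(w)-p}+(F-F^\infty)(w)/t .
\]
This proves the first bound. The same argument with $\Phi(\cdot,s)$ in place of $F$ gives $\Delta(s)\le2|w/t-\theta^*|+(\Phi-\Phi^\infty)(w,s)/t$, which proves the second.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\omega_n=\omega_\mu^{w_n}$ and work on the almost sure event $\cR<\infty$. On this event $|\bar\theta_n|\le\sqrt\cR$. Set
\[
\ell_n=|\bar\theta_n-\theta^*|,\qquad\ell=\limsup_n\ell_n<\infty .
\]
Lemma~\ref{lem:tele}, with $L=0$ and $z_0=0$, gives
\begin{equation}\label{eq:ell}
n\ell_n\le C_0\Big|\sum_{k=1}^nr(Y_k)\Big|+C\lambda^{-1}\cE(|w_n|).
\end{equation}
The last term is $o(n)$. Apply Lemma~\ref{lem:mom}(b) along a sequence on which $\ell_n\to\ell$. By Theorem~\ref{thm:inv}, the resulting invariant measure $\Pi$ satisfies
\begin{equation}\label{eq:self}
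\ell\le C\sqrt h\int\wid(\omega)\,d\Pi .
\end{equation}

\emph{Proof of (i).} Since $\wid\le2$, we have $\ell\le C\sqrt h$. Apply Lemma~\ref{lem:gap} with $w=w_n$ and $t=\lambda n$. Here $|\nabla F-p|\le2$, and the terms involving $\cE$ and $\Phi-\Phi^\infty$ tend to zero.

\emph{Proof of (ii).} All superdifferentials of $F^\infty$ lie in the unit ball. By regularity there is therefore a finite $\kappa\ge1$ with
\[
\diam\partial F^\infty(v)\le\kappa|v-\theta^*|\qquad\text{for all }v\in\R^N .
\]
The first marginal of $\Pi$ is carried by the limit points of $(\omega_n)$. Let $\omega'=\lim\omega_{n_i}$ be such a point. Passing to a subsequence, assume that $\bar\theta_{n_i}\to v$, so that $|v-\theta^*|\le\ell$. For every $z$,
\[
\nabla F_{\omega'}(z)=\lim_i\nabla F(w_{n_i}+z).
\]
The $i$th term is the gradient of the concave function $F(\lambda n_i\,\cdot)/(\lambda n_i)$ at a point that tends to $v$. These functions converge locally uniformly to $F^\infty$, so the limit belongs to $\partial F^\infty(v)$. Thus $\wid(\omega')\le\kappa\ell$.

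Now \eqref{eq:self} reads $\ell\le C\kappa\sqrt h\,\ell$. For $h\le h_0:=\min\{\Gamma/16,(2C\kappa)^{-2}\}$ this forces $\ell=0$. Lemma~\ref{lem:gap} gives the remaining assertions.

\emph{Proof of (iii).} In this part, implied constants and the constants $C'$ may depend on the problem, the step sizes and the sample path. Put $\sigma_n=\sqrt{\ln n/n}$ for $n\ge2$.

We first show that, with $p$ and $B$ from Definition~\ref{def:reg},
\begin{equation}\label{eq:grad}
\sup_{|z|\le2\sqrt n}\big|\nabla F(w_n+z)-p-B(\bar\theta_n-\theta^*)\big|\le o(1)\ell_n+O(\sigma_n).
\end{equation}
Let $F_n=F(\lambda n\,\cdot)/(\lambda n)$ and $v=\bar\theta_n+z/(\lambda n)$, so that $\nabla F_n(v)=\nabla F(w_n+z)$. By thickness, $F_n-F^\infty=O(\sigma_n^2)$ on bounded sets. For a unit vector $u$ and $y\in\partial F^\infty(v+\sigma_nu)$, concavity gives
\[
\inner{\nabla F_n(v)}u\ge\frac{F_n(v+\sigma_nu)-F_n(v)}{\sigma_n}\ge\frac{F^\infty(v+\sigma_nu)-F^\infty(v)}{\sigma_n}-O(\sigma_n)\ge\inner yu-O(\sigma_n).
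\]
By (ii) and regularity, $|y-p-B(\bar\theta_n-\theta^*)|\le o(1)\ell_n+O(\sigma_n)$, uniformly in $u$ and $z$. Since $u$ is an arbitrary unit vector, \eqref{eq:grad} follows.

The affine term in \eqref{eq:grad} does not depend on $z$, so it cancels in differences. Lemma~\ref{lem:basic}(b) therefore gives
\begin{equation}\label{eq:I}
I_n:=\sup_{|z|\le\sqrt n}\tr\cI(\omega_n^z)\le o(1)\ell_n+O(\sigma_n).
\end{equation}

Next we estimate the sum in \eqref{eq:ell}. The fourth moment bound and the Borel--Cantelli lemma show that $\lambda|\theta_{k+1}|\le\sqrt k$ for all large $k$. Put $\Sigma_k=\Sigma(\omega_k)$ and $\rho_k=M(\omega_k)\theta_k-\theta_c$. For large $k$, Lemma~\ref{lem:basic}(a) and (b) give
\[
|r(Y_{k+1})-\rho_{k+1}|\le C'I_k|\theta_{k+1}|^2,\qquad|\Sigma_{k+1}^{-1}-\Sigma_k^{-1}|\le C'I_k|\theta_{k+1}| .
\]
By \eqref{eq:mean}, $\theta_{k+1}=\theta_k-h(\Sigma_k\rho_k+\zeta_k)$, where the $\zeta_k$ are martingale differences with bounded fourth moments. Summation by parts yields
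\[
\sum_{k=1}^n\rho_k=\frac1h\Big(\Sigma_1^{-1}\theta_1-\Sigma_n^{-1}\theta_{n+1}+\sum_{k=1}^{n-1}(\Sigma_{k+1}^{-1}-\Sigma_k^{-1})\theta_{k+1}\Big)-\sum_{k=1}^n\Sigma_k^{-1}\zeta_k .
\]
The last sum is $O(n\sigma_n)$ by (K3). Combining these estimates with \eqref{eq:ell}, \eqref{eq:I} and thickness, we obtain
\[
n\ell_n\le C'n\sigma_n+\sum_{k=2}^{n-1}(\varepsilon_k\ell_k+C'\sigma_k)|\theta_{k+1}|^2,\qquad\varepsilon_k\to0 .
\]
Since $\sum_{k\le n}|\theta_k|^2=O(n)$, summing over dyadic blocks gives $\sum_{k=2}^{n-1}\sigma_k|\theta_{k+1}|^2\le C'n\sigma_n$. After absorbing finitely many terms into $C'$, we get
\[
\frac{\ell_n}{\sigma_n}\le C'+\frac12\max_{2\le k<n}\frac{\ell_k}{\sigma_k},\qquad n\ge3 .
\]
Hence $\ell_n=O(\sigma_n)$. By \eqref{eq:grad}, also $|\nabla F(w_n)-p|=O(\sigma_n)$. Lemma~\ref{lem:gap} now gives $|Q^{\pi_n}-Q^*|_\infty=O(\sigma_n^2)$.\qed

\section{Additional results}

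\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

Assumption~\ref{as:lin} implies realisability because $Q^\pi_\tau=c+\gamma PV^\pi_\tau$.

For the converse, put $\mathcal SQ(s)=-\tau\ln\int e^{-Q(s,a)/\tau}\mu_0(da)$ and $\pi_Q\propto e^{-Q/\tau}\mu_0$. We use regularised dynamic programming \cite{fisher,zss}. The optimal value $V^*_\tau$ is bounded and equals $\mathcal SQ^*_\tau$, where $Q^*_\tau=c+\gamma PV^*_\tau$, and $\pi_{Q^*_\tau}$ is optimal. For a policy with bounded log-density, $V^\pi_\tau$ is the unique bounded solution of
\begin{equation}\label{eq:soft}
V=\int_A\Big(Q+\tau\ln\frac{d\pi}{d\mu_0}\Big)d\pi=\mathcal SQ+\tau\KL(\pi|\pi_Q),\qquad Q=c+\gamma PV .
\end{equation}

Let $v\in B_b(S)$ satisfy $|v-1|_\infty\le(1-\gamma)/4$. For $\varepsilon\in(0,1]$, set $V=V^*_\tau+\varepsilon v$ and $Q=c+\gamma PV$. Since $\mathcal S$ is monotone and commutes with adding constants,
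\[
0<\varepsilon(\inf v-\gamma\sup v)\le V-\mathcal SQ\le2\varepsilon .
\]
Choose a Borel set $E\subset A$ with $0<\mu_0(E)<1$, and let $\pi^u\propto e^{u1_E}\pi_Q$. For each $s$, the function $u\mapsto\KL(\pi^u|\pi_Q)(s)$ is continuous and strictly increasing on $[0,1]$, and vanishes at $0$. Its value at $1$ has a positive lower bound independent of $s$ and $\varepsilon$, because $\pi_Q(E|s)$ is bounded away from $0$ and $1$.

For small $\varepsilon$ there is therefore a unique $u(s)\in[0,1]$ with $\tau\KL(\pi^{u(s)}|\pi_Q)(s)=(V-\mathcal SQ)(s)$. It is measurable by monotonicity. The resulting policy $\pi$ has bounded log-density and satisfies \eqref{eq:soft}. Hence
\[
Q^\pi_\tau=Q^*_\tau+\gamma\varepsilon Pv .
\]
Both $Q^\pi_\tau$ and $Q^*_\tau$ lie in the span of $\phi$, so $Pv$ does. This holds on a ball of $B_b(S)$, and thus for every $v$. Finally, $c=Q^*_\tau-\gamma PV^*_\tau$ also lies in the span.\qed

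\subsection{Proof of Theorem~\ref{thm:flow}}\label{app:flow}

\emph{Proof of (i).} Evaluate $M$, $\Sigma$ and $f=f_\omega$ at $\omega_\mu^{w_t}$. The critic equation is $\dot\theta=-\eta\Sigma(M\theta-\theta_c)$. The system is locally Lipschitz with linear growth, so it has a unique global solution. The vector $\vartheta_t=M^{-1}\theta_c$ represents $Q^{\pi_t}$. Put $u_t=\theta_t-\vartheta_t$.

By Lemma~\ref{lem:basic}(a) and $|\Sigma\theta_c|\le|c|_\infty$, we have $|\vartheta_t|\le|c|_\infty/\Gamma$ and
\[
\tfrac12\tfrac d{dt}|\theta|^2\le-\eta\Gamma|\theta|^2+\eta|c|_\infty|\theta| .
\]
Thus $\theta_t$ is bounded and $\limsup|u_t|\le2|c|_\infty/\Gamma$.

Let $q(s)$ be the covariance of $Q_{\vartheta_t}$ and $Q_{\theta_t}$ under $\pi_t(\cdot|s)$. Completing the square gives $q\ge-|u|^2/4$. Put $J=\int Q^{\pi_t}d\beta$. Differentiating $M\vartheta=\theta_c$ and using \eqref{eq:occ},
\[
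\dot\vartheta=-\gamma M^{-1}\int\psi q\,dm,\qquad\dot J=-\frac\gamma{1-\gamma}\int\inner f\psi\,q\,dm .
\]
The probability measure $\inner f\psi m=d^{\pi_t}_\beta P$ dominates $(1-\gamma)m$. Integrating the nonnegative function $q+|u|^2/4$ against these two measures gives
\[
\gamma\int|q|\,dm\le-\dot J+\frac{|u|^2}{1-\gamma}.
\]
Since $\dot u=-\eta\Sigma Mu-\dot\vartheta$, we have for almost every $t$
\[
\frac d{dt}\Big(|u|+\frac{C_0}{\lambda_\beta}J\Big)\le-\Big(\eta\Gamma-\frac{C_0|u|}{(1-\gamma)\lambda_\beta}\Big)|u| .
\]
By the condition on $\eta$, the bracket on the right is eventually bounded below by a positive number. Since $J$ is bounded, $\int_0^\infty|u_t|\,dt<\infty$.

By \eqref{eq:H}, $\widetilde H(w_t)=t\theta_c+\int_0^tMu$. Therefore $|w_t-t\theta^*|\le C'(1+\cE(C't))$. Lemma~\ref{lem:gap} completes the proof.

\emph{Proof of (ii).} Let $S=A$ be the circle with normalised arc length. Take $\beta$ uniform and
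\[
c(s,a)=\cos(s-a),\qquad P(ds'|s,a)=(1+\sin(s'-s))\,ds',\qquad\mu(da|s)\propto e^{R\cos a}\,da .
\]
Let $v=(e^{is},e^{ia})^\top$ and
\[
\phi=\varepsilon\,\big(1,\ \cos(s-a),\ \operatorname{Re}(T^{1/2}v),\ \operatorname{Im}(T^{1/2}v)\big)\in\R^6 ,
\]
where $T$ is a Hermitian positive definite matrix to be chosen, and $\varepsilon>0$ is then chosen so that $|\phi|\le1$. Assumptions~\ref{as:phi} and \ref{as:lin} hold. The initial policy is thick because its density is bounded below and $\phi$ is Lipschitz.

Here $Q^*=c-\gamma/(1-\gamma)$. Suppose the action-dependent part of a critic is $u_0\cos(s-a)+\operatorname{Re}(u_1e^{ia})$. Then $F^\infty$ is a linear function minus $\int|u_0e^{-is}+u_1|\,ds$. This is smooth near $(u_0,u_1)=(1,0)$, so the cost is regular.

We look for a solution that rotates at speed $\alpha>0$:
\[
\pi_t(da|s)\propto e^{R\cos(a+\alpha t)}da,\qquad Q_{\theta_t}=\operatorname{Re}(e^{i\alpha t}Uv),\qquad U=(U_1,\,-iR\alpha).
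\]
The action-dependent part of this critic is $R\alpha\sin(a+\alpha t)$, so the actor equation holds. By rotation invariance, it suffices to check the critic equation at $t=0$.

Under $d^\mu_\beta$, the state is uniform and the action is independent of it, with law $(1-\gamma)\,da+\gamma\mu$. Put $k=\E\cos a$ and $b=1-i\gamma/2$. Since $P$ maps $e^{is}$ to $\frac i2e^{is}$, the Bellman residual at $t=0$ is
\[
\varrho=\operatorname{Re}(bU_1e^{is})+R\alpha\sin a-\cos(s-a).
\]
Choose $U_1$ by $bU_1=1/k-i/4$. Then $\E\varrho=0$ and $\E[\varrho\cos(s-a)]=\frac12(k\operatorname{Re}(bU_1)-1)=0$. Writing $\dagger$ for the conjugate transpose,
\[
g:=\E[\varrho\,v^\dagger]=\big(\tfrac12(bU_1-k),\ -iR\alpha\,\E\sin^2a\big).
\]
For $\eta=\varepsilon^{-2}$, the critic equation therefore reduces to $gT=q$, where $q=-i\alpha U$.

We have $Ug^\dagger=U_1\bar g_1+R^2\alpha^2\,\E\sin^2a$. As $\gamma\to1$ and $R\to\infty$, we have $k\to1$ and $U_1\bar g_1\to(-2+9i)/80$. Fix $\gamma$ and $R$ so that $U_1\bar g_1$ has negative real part and positive imaginary part. Then choose $\alpha>0$ so that $\operatorname{Re}(Ug^\dagger)=0$. With these choices $qg^\dagger$ is real and positive, and
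\[
T=\frac{q^\dagger q}{qg^\dagger}+I-\frac{g^\dagger g}{gg^\dagger}
\]
is positive definite and satisfies $gT=q$. This gives the periodic solution.

Each $\pi_t$ ignores the state, and the uniform state distribution is stationary. So $\int Q^{\pi_t}d\beta=0$, whereas $\int Q^*d\beta=-\gamma/(1-\gamma)$. Finally, for any $\kappa>0$, the pair $(\kappa\theta_{\kappa t},w_{\kappa t})$ solves \eqref{eq:flow} with cost $\kappa c$ and separation $\kappa\eta$. This gives an example for every value of the separation.\qed

\end{document}
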